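# A SHORT PROOF OF CONSISTENT ESTIMATION IN THE TWO STAR EXPONENTIAL RANDOM GRAPH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee found the limiting distribution of the number of edges in the two star model, together with the limit of the sample variance of the degrees, and deduced that one graph suffices to estimate both parameters. This paper gives a short, self-contained proof of these theorems for every non-critical parameter. Two union bounds show that the degrees concentrate, and the limit laws then follow from three linear equations for their first and second moments.

## 1. Introduction

The two star model is an Exponential Random Graph Model (ERGM) in which edges interact when they share a vertex. To first order it resembles an Erdős–Rényi graph or a mixture of two such graphs [CD], so its two parameters have to be recovered from finer statistics.

### 1.1. The model and earlier work

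For a simple graph $x$ on $\{1,\dots,n\}$, write $x_{ij}\in\{0,1\}$ for the edge indicators, $d_i$ for the degrees, $E(x)$ for the number of edges, and $T(x)=\sum_i\binom{d_i}{2}$ for the number of two stars. Given $\beta_1\in\mathbb R$ and $\beta_2>0$, the model is

$$\mathbb P(x)\propto\exp\Big\{\frac{\beta_2}{n-1}T(x)+\Big(\beta_1+\frac{\beta_2}{n-1}\Big)E(x)\Big\}.\tag{1.1}$$

In 2004, [PN] analyzed this model by attaching an auxiliary Gaussian variable to each vertex. In 2013, [M1] used these variables to describe the phases, and [M2] proved the three theorems of section 2. The proof in [M2] imports moment bounds from [M1] and an exchangeable pair estimate from [C]. It expands the auxiliary density to fourth order, establishes contiguity among three measures on $\mathbb R^n$, applies Le Cam's third lemma, and finally removes the Gaussian noise. The expanded version [MX] also works with auxiliary variables. It contains further results, such as $\sqrt n$-consistency and the limit law at the critical point, which are not considered here.

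Central limit theorems for the edge count are now known for much more general ERGMs. In the subcritical regime, which omits part of the parameter range below, [FLSZ] and [LLL] obtain rates by Stein's method, and [FLSW, Lemma B.1] gives the second order term of the mean. The supercritical regime is treated in [W] and [MW], using concentration estimates derived from metastable mixing. There the count is centered at its expectation, whereas the centering in [M2] is explicit.

### 1.2. Main results of this paper

Theorems 2.1–2.3 of [M2] are proved here in full, by one argument for both parameter domains. The proof works with the graph itself, and needs no auxiliary variables, contiguity, Stein's method, mixing estimates or correlation inequalities. The only result quoted is the continuity theorem for moment generating functions.

The saving comes from two observations. First, it is enough to compute two *expectations*, provided that this is done under a small exponential tilt. Second, this computation needs only crude concentration of the degrees, so crude that a union bound over all degree sequences can be afforded.

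The ingredients have precedents. The $\pm1$ coding, and the potential of Lemma 4.1 with its decomposition, come from [PN], [M1] and [M2]. Perturbing the external field to obtain a central limit theorem is classical (see [E]), and tilting is applied to ERGMs in [BCM] and [LLL]. Linearizing the energy and taking a union bound is an elementary case of the covering arguments of mean field theory (see [CDe], [A]). The formula for the conditional mean of one spin is Callen's identity [Ca]. It is expanded to first order in [M2, Lemma 4.3] to prove tightness, while here it produces all the limiting constants.

Section 2 states the theorems and derives the third from the first two. Section 3 reduces the first two to a single lemma, which is proved in section 4.

## 2. Definitions and statement of results

Following [M2], put $\theta_1:=(\beta_1+\beta_2)/2$ and $\theta_2:=\beta_2/4$, and select a root $m\in(-1,1)$ of

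$$m=\tanh(\theta_1+2\theta_2m)$$

as follows.

- **Uniqueness region** $\Theta_1:=\{\theta_1\ne0,\ \theta_2>0\}\cup\{\theta_1=0,\ 0<\theta_2<1/2\}$. If $\theta_1\neq0$, take the unique root with the sign of $\theta_1$. Otherwise take $m=0$.
- **Non-uniqueness region** $\Theta_2:=\{\theta_1=0,\ \theta_2>1/2\}$. Take the unique positive root.

As in the theorems of [M2], only the critical point $(0,1/2)$ is excluded.

**Definition 2.1.** With $v:=1-m^2$, let

$$\mu:=\frac{2\theta_2mv}{(1-\theta_2v)(1-2\theta_2v)},\qquad \tau_1:=\frac{2v}{1-2\theta_2v},\qquad \tau_2:=\frac{v}{1-\theta_2v}.$$

The denominators are positive by Lemma 4.1(a). With $\bar d$ the average degree, let

$$S_1:=\frac{2\bar d}{n-1}-1=\frac{4E(x)}{n(n-1)}-1,\qquad S_2:=\frac4{(n-1)^2}\sum_{i=1}^n(d_i-\bar d)^2.$$

**Theorem 2.1.**

- *If $\theta\in\Theta_1$, then $(n-1)(S_1-m)\xrightarrow{d}N(-\mu,\tau_1)$.*
- *If $\theta\in\Theta_2$, then $\mathbb P(S_1>0)=\mathbb P(S_1<0)\to1/2$, and*
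$$\big[(n-1)(S_1-m)\mid S_1>0\big]\xrightarrow{d}N(-\mu,\tau_1),\qquad \big[(n-1)(S_1+m)\mid S_1<0\big]\xrightarrow{d}N(\mu,\tau_1).$$
*In particular, $(n-1)(S_1-m\operatorname{sgn}S_1)\xrightarrow{d}\frac12[N(\mu,\tau_1)+N(-\mu,\tau_1)]$.*

**Remark 2.1.** The mixture limit is printed in [M2, (2.2)] without the factor $\operatorname{sgn}S_1$. The factor is needed, because $S_1$ is near $-m$ with probability tending to $1/2$. The form above is the one that corresponds to [M2, (3.4), (3.5)].

**Theorem 2.2.** *If $\theta\in\Theta_1\cup\Theta_2$, then $S_2\xrightarrow{p}\tau_2$.*

**Theorem 2.3.** *Let*

$$S_3:=\frac{S_1^2+S_2-1}{S_2(1-S_1^2)},\qquad S_4:=\tanh^{-1}(S_1)-2S_3S_1,$$

*with arbitrary values when the denominator vanishes. If $\theta\in\Theta_1\cup\Theta_2$, then $(S_3,S_4)\xrightarrow{p}(\theta_2,\theta_1)$.*

*Proof.* By Theorems 2.1 and 2.2,

$$S_3=\frac1{1-S_1^2}-\frac1{S_2}\xrightarrow{p}\frac1v-\frac1{\tau_2}=\theta_2.$$

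The statistic $S_1$ concentrates at $m$ in $\Theta_1$, and on $\{m,-m\}$ in $\Theta_2$, where $\theta_1=0$. At each of these points the continuous function $\tanh^{-1}(a)-2\theta_2a$ equals $\theta_1$. Hence $S_4\xrightarrow{p}\theta_1$. $\square$

## 3. Reduction to two expectations

### 3.1. Centered degrees

Let $y_{ij}:=2x_{ij}-1$ for $i\ne j$, and set

$$u_i:=\frac1{n-1}\sum_{j\ne i}(y_{ij}-m)\in[-2,2],\qquad W:=\sum_{i=1}^nu_i,\qquad V:=\sum_{i=1}^nu_i^2.$$

Then $d_i=\frac{n-1}2(1+m+u_i)$, and so

$$S_1=m+\frac Wn,\qquad S_2=V-\frac{W^2}n.\tag{3.1}$$

Put $\lambda:=(n-1)\theta_2$ and $h:=\theta_1+2\theta_2m$, so that $\tanh h=m$. Since $T(x)+E(x)=\frac12\sum_id_i^2$, the exponent in (1.1) equals $\lambda V/2+h\sum_{i<j}y_{ij}$ plus a constant. Thus

$$\mathbb P(y)=\frac{e^{\lambda V/2}}{\mathbb E_{\mathbb Q}\,e^{\lambda V/2}}\,\mathbb Q(y),\tag{3.2}$$

where $\mathbb Q$ is the Erdős–Rényi law under which $(y_{ij})_{i<j}$ are independent signs with mean $m$.

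### 3.2. Tilted mean lemma

Let $A$ be the set of all graphs if $\theta\in\Theta_1$, and let $A:=\{S_1\ge0\}$ if $\theta\in\Theta_2$. When $\theta_1=0$, the exponent in (1.1) is $\frac\lambda2\sum_i(u_i+m)^2$ plus a constant, so $\mathbb P$ is invariant under $y\mapsto-y$. Hence $\mathbb P(A)\ge1/2$ in both domains. For real $s,t$ define

$$\Lambda_n(s,t):=\log\mathbb E_{\mathbb P}\big[e^{sV+tW}\mid A\big],\qquad \mathbb P_{s,t}(y):=e^{sV+tW-\Lambda_n(s,t)}\,\mathbb P(y\mid A).$$

**Lemma 3.1.** *Let $\theta\in\Theta_1\cup\Theta_2$ and $K<\infty$. Uniformly over $|s|,|t|\le K$,*

$$\mathbb E_{s,t}V=\tau_2+O(n^{-1/5}),\qquad \mathbb E_{s,t}W=\tau_1t-\mu+O(n^{-1/5}).$$

### 3.3. Proofs of Theorem 2.1 and Theorem 2.2

The two expectations in Lemma 3.1 are the partial derivatives of $\Lambda_n$, and $\Lambda_n(0,0)=0$. Integration gives

$$\Lambda_n(s,t)\to\tau_2s-\mu t+\tfrac12\tau_1t^2\qquad\text{for all real }s,t.$$

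The continuity theorem [Cu] says that if $\mathbb Ee^{tX_n}\to\mathbb Ee^{tX}<\infty$ for every real $t$, then $X_n\xrightarrow{d}X$. So, conditionally on $A$, we have $W\xrightarrow{d}N(-\mu,\tau_1)$ and $V\xrightarrow{p}\tau_2$. By (3.1), still conditionally on $A$,

$$(n-1)(S_1-m)\xrightarrow{d}N(-\mu,\tau_1),\qquad S_2\xrightarrow{p}\tau_2.\tag{3.3}$$

For $\theta\in\Theta_1$ these are the two theorems. For $\theta\in\Theta_2$ we have $m>0$, so (3.3) implies $\mathbb P(S_1=0)\to0$. Therefore (3.3) also holds conditionally on $S_1>0$. The remaining assertions follow from the symmetry $y\mapsto-y$, which negates $S_1$ and preserves $S_2$. $\square$

## 4. The two domains together

This section proves Lemma 3.1. Throughout, $|s|,|t|\le K$ and $n$ is large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\theta$ and $K$.

### 4.1. The mean field potential

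For $r\in\mathbb R$ and $a\in\mathbb R^n$, define

$$L(r):=\log\mathbb E_{\mathbb Q}\,e^{\theta_2r(y_{12}-m)}=\log\frac{\cosh(h+\theta_2r)}{\cosh h}-\theta_2mr,$$

$$H(a):=\frac\lambda2|a|^2-\sum_{i<j}L(a_i+a_j).$$

**Lemma 4.1.**

(a) *$2\theta_2v<1$, and $L(r)\le\theta_2r^2/4$ for all real $r$.*

(b) *If $a$ is the value of $u=(u_1,\dots,u_n)$ at some graph in $A$, then $H(a)\ge cn|a|^2$.*

*Proof.* (a) Let $q(r):=\theta_2r^2-\log\cosh(\theta_1+2\theta_2r)$. Then

$$R(r):=\frac{\theta_2r^2}4-L(r)=q\Big(m+\frac r2\Big)-q(m),\qquad q''(m)=2\theta_2(1-2\theta_2v).$$

It suffices to show that $q''(m)>0$, and that the set of global minimizers of $q$ is $\{m\}$ in $\Theta_1$ and $\{m,-m\}$ in $\Theta_2$. By symmetry assume $\theta_1\ge0$.

If $m=0$, then $\theta_2<1/2$, so $q''>0$ everywhere and the claim follows. If $m>0$, note that

$$q'(r)=2\theta_2[r-\tanh(\theta_1+2\theta_2r)]$$

is strictly convex on $[0,\infty)$, with $q'(0)\le0=q'(m)$. Hence $q'<0$ on $(0,m)$, $q'>0$ on $(m,\infty)$, and $q''(m)>0$. Finally, $q(-r)\ge q(r)$ for $r>0$, with equality exactly when $\theta_1=0$.

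(b) Let $J:=[-2,2]$ in $\Theta_1$ and $J:=[-m,2]$ in $\Theta_2$, so that the average $\bar a=S_1-m$ lies in $J$. On the compact set $[-2,2]^2\times J$ consider

$$F(b_1,b_2,b_3):=R(b_1+b_2)+\frac{\theta_2}4\big[(b_1-b_3)^2+(b_2-b_3)^2\big]\ge0.$$

At a zero of $F$, the three coordinates agree and $m+b_3$ minimizes $q$. As $-2m\notin J$ in $\Theta_2$, the only zero is the origin. The Hessian there is positive definite, since $R''(0)>0$. By compactness, $F\ge c(b_1^2+b_2^2)$. Using $\sum_{i<j}(a_i-a_j)^2=n\sum_i(a_i-\bar a)^2$, we get

$$H(a)=\sum_{i<j}\Big[R(a_i+a_j)+\frac{\theta_2}4(a_i-a_j)^2\Big]\ge\sum_{i<j}F(a_i,a_j,\bar a)\ge c(n-1)|a|^2.\qquad\square$$

### 4.2. Concentration of the degrees

The next lemma applies the same union bound twice, first to all the degrees and then to one of them.

**Lemma 4.2.** *With $\delta:=n^{-2/5}$, we have $\mathbb P_{s,t}(\max_i|u_i|>\delta)\le e^{-cn^{1/5}}$.*

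*Proof.* **All the degrees.** The denominator in (3.2) is at least $1$, and on $\{u=a\}$ we have $V/2=a\cdot u-|a|^2/2$. Since $\lambda\,a\cdot u=\theta_2\sum_{i<j}(a_i+a_j)(y_{ij}-m)$, independence gives

$$\mathbb P(u=a)\le\mathbb E_{\mathbb Q}\,e^{\lambda a\cdot u-\lambda|a|^2/2}=e^{-H(a)}.$$

The measure $\mathbb P_{s,t}$ is supported on $A$. It is at most $e^{Cn}\mathbb P$, because $|sV+tW|\le6Kn$ and $\mathbb P(A)\ge1/2$. The vector $u$ takes at most $n^n$ values, so Lemma 4.1(b) yields

$$\mathbb P_{s,t}(V>\log^2n)\le e^{Cn}\,n^n\,e^{-cn\log^2n}\le e^{-n}.\tag{4.1}$$

**One degree.** Partition the graphs into classes according to $(y_{ij})_{2\le i<j\le n}$. Within a class, $u_1$ varies by at most $2$ and every other $u_j$ by at most $2/(n-1)$. Thus $V$ and $W$ vary by $O(1)$.

Fix a class $B$ containing a graph with $V\le\log^2n$. By (4.1), the classes containing no such graph have total probability at most $e^{-n}$. On $B$ we have $|S_1-m|\le\sqrt{V/n}=o(1)$, so $B\subset A$. Since the tilt varies by a bounded factor on $B$, it follows that $\mathbb P_{s,t}(\cdot\mid B)\le C\,\mathbb P(\cdot\mid B)$.

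The numbers $w_j:=u_j-y_{1j}/(n-1)$, $j\ge2$, are constant on $B$, and $\sum_jw_j^2\le C\log^2n$. By (3.2), the law of $(y_{1j})_{j\ge2}$ under $\mathbb P(\cdot\mid B)$ has density $e^Y/\mathbb E_{\mathbb Q}e^Y$ with respect to its law under $\mathbb Q$, where

$$Y:=\frac\lambda2u_1^2+\theta_2\sum_{j\ge2}w_j(y_{1j}-m)$$

and the $w_j$ are held fixed. By Jensen's inequality $\mathbb E_{\mathbb Q}e^Y\ge1$. Linearizing $u_1^2$ on $\{u_1=b\}$ as before,

$$\mathbb P(u_1=b\mid B)\le\exp\Big\{-\frac\lambda2b^2+\sum_{j\ge2}L(b+w_j)\Big\}\le\exp\Big\{-\frac\lambda8b^2+C\log^2n\Big\}.$$

The last step uses Lemma 4.1(a) and $(b+w)^2\le\frac32b^2+3w^2$. Summing over the at most $n$ possible values of $b$ with $|b|>\delta$, and averaging over $B$, gives

$$\mathbb P_{s,t}(|u_1|>\delta)\le e^{-n}+Cn\,e^{-cn^{1/5}+C\log^2n}.$$

The law $\mathbb P_{s,t}$ is invariant under relabeling the vertices, so a union bound over $i$ finishes the proof. $\square$

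### 4.3. Proof of Lemma 3.1

Write $\mathbb E$ for $\mathbb E_{s,t}$, and write $\approx$ for equality up to $O(\delta^3)=O(n^{-6/5})$. Terms of size $O(\delta/n)$ are absorbed in this error. Let $\mathcal F$ be generated by all the edge variables other than $y_{12}$, and put

$$\xi:=y_{12}-m,\qquad w:=u_1-\frac{y_{12}}{n-1},\qquad z:=u_1+u_2-\frac{2y_{12}}{n-1}.$$

The variables $w$, $z$ and $u_3$ are $\mathcal F$-measurable. By Lemma 4.2, any product of $k\le3$ factors chosen from $w,z,u_1,u_2,u_3$ has expectation $O(\delta^k)$.

Up to $\mathcal F$-measurable terms, $V$ equals $2zy_{12}/(n-1)$ and $W$ equals $2y_{12}/(n-1)$. On the event $G:=\{\max_i|u_i|\le\delta\}$, both choices of $y_{12}$ give a graph in $A$. Therefore, on $G$,

$$\mathbb E[\xi\mid\mathcal F]=\tanh\Big(h+\theta_2z+\frac{2sz+2t}{n-1}\Big)-m\approx\theta_2vz-\theta_2^2mvz^2+\frac{2tv}n,$$

because $\tanh'(h)=v$ and $\tanh''(h)=-2mv$. All these quantities are bounded, and $G^c$ has probability $O(\delta^3)$. So for every $\mathcal F$-measurable $X$ with $|X|\le3$,

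$$\mathbb E[\xi X]\approx\mathbb E\Big[\Big(\theta_2vz-\theta_2^2mvz^2+\frac{2tv}n\Big)X\Big].\tag{4.2}$$

On the other hand, $u_1$ is the average of the $y_{1j}-m$, so relabeling the vertices gives

$$\mathbb Eu_1=\mathbb E\xi,\qquad \mathbb Eu_1^2=\mathbb E[\xi u_1],\qquad \mathbb E[u_1u_2]=\mathbb E[u_1u_3]\approx\mathbb E[\xi u_3].\tag{4.3}$$

In the last relation only the term $j=3$ differs from the others, and it causes an error $O(\delta/n)$. Now combine (4.2) and (4.3) for three choices of $X$.

- **$X=u_3$.** This gives
$$\mathbb E[u_1u_2]\approx\theta_2v\,\mathbb E[(u_1+u_2)u_3]=2\theta_2v\,\mathbb E[u_1u_2].$$
Since $2\theta_2v<1$, it follows that $\mathbb E[u_1u_2]\approx0$.

- **$X=w$.** Since $\xi y_{12}=v-m\xi$ and $\mathbb E\xi=O(\delta)$,
$$\mathbb Eu_1^2=\mathbb E[\xi w]+\frac{\mathbb E[\xi y_{12}]}{n-1}\approx\theta_2v\,\mathbb E[(u_1+u_2)u_1]+\frac vn\approx\theta_2v\,\mathbb Eu_1^2+\frac vn.$$
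Hence $\mathbb Eu_1^2\approx\tau_2/n$.

- **$X=1$.** We have $\mathbb Ez\approx2\mathbb Eu_1-2m/n$, and the previous two steps give $\mathbb Ez^2\approx2\tau_2/n$. Thus
$$(1-2\theta_2v)\,\mathbb Eu_1\approx\frac{2tv-2\theta_2mv(1+\theta_2\tau_2)}n.$$
As $1+\theta_2\tau_2=1/(1-\theta_2v)$, this says that $\mathbb Eu_1\approx(\tau_1t-\mu)/n$.

Finally $\mathbb EV=n\,\mathbb Eu_1^2$ and $\mathbb EW=n\,\mathbb Eu_1$, and $n\delta^3=n^{-1/5}$. $\square$
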